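# Maximum Hands-Off Feedback: The Exact Minimum Sparsity Rate for Linear Plants with Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least fraction of time, or sparsity rate, for which the actuators of a persistently disturbed plant must be on. The plant is any stabilizable linear time-invariant system with bounded inputs, and the disturbance ranges over a symmetric compact convex set. The state starts at the origin and must stay in a given symmetric convex body, or merely stay bounded. Above a critical disturbance level, no causal controller succeeds. Below it, we give an exact variational formula for the minimum sparsity rate. This rate equals the minimum $L^1$ rate without any normality assumption, and it is approached by sampled bang-off-bang feedback. For boundedness of plants with no exponentially unstable mode, the formula becomes finite-dimensional. The same rate is then approached from every initial state with arbitrarily slow, noisy state samples, and disturbance preview does not lower it. If such a plant has one input, a scalar disturbance of amplitude $\delta$, rationally independent undamped frequencies and no disturbed zero mode, the rate is $\frac2\pi\arcsin(\gamma\delta)$ for $\gamma\delta<1$, where $\gamma$ is an explicit modal gain.

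## I. Introduction

Thrusters, engines and radio links consume least when they are switched off. Nagahara, Quevedo and Nešić [1] turned this observation into a design principle, *maximum hands-off control*, which minimizes the length of the support of the input. On a finite horizon, they proved its equivalence with $L^1$-optimal control under a normality assumption.

For linear plants with persistent disturbances, they introduced the *sparsity rate*, the long-run fraction of time during which the input is nonzero. Their self-triggered algorithm meets a prescribed rate and is practically stable under a sufficient condition. Their bound on the state grows as the rate decreases.

This leaves open which sparsity rates are possible at all. Given a plant, a disturbance level and a required accuracy, one wants the rate below which every controller fails and above which some controller succeeds. For communication rates, the data-rate theorems [2] answer the corresponding question.

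Later work on hands-off control has treated problems without normality [3], [4], stochastic systems [5], and robust problems on a finite horizon [6], [7]. Oishi, Iwata and Nagahara [8] solve an undisturbed discrete-time problem on the infinite horizon. They note that the infinite-horizon optimality of the scheme in [1] is unclear.

Even without a sparsity requirement, it is hard to say which disturbances bounded inputs can withstand. Classical methods describe the answer through infinite recursions on sets [9], [10]. Trodden, Maestre and Ishii [11] use the eigenstructure of a discrete-time plant to obtain sufficient conditions for impossibility. Long-run costs have been optimized for driftless flow networks [12]. Stabilizable plants without exponentially unstable modes can be globally stabilized by bounded inputs [13], and kept bounded under certain classes of sustained disturbances [14]. To our knowledge, none of these results determines the minimum sparsity rate.

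In this paper we determine it for stabilizable linear plants. The disturbance set is symmetric, compact and convex. The safe set is a symmetric convex body or the whole space.

1. Theorem 11 identifies the critical disturbance level and gives the minimum sparsity rate, from the origin, at every smaller level. Since the safe set is a parameter, it gives the whole tradeoff between sparsity and accuracy. The lower bound holds for all causal controllers. It is approached by a sampled controller with values in $\{-1,0,1\}$ and one scalar internal state.
2. Theorems 14 and 15 treat boundedness of plants with no eigenvalue in the open right half-plane, with any Jordan structure. The rate is then a supremum over a finite-dimensional space. It is the same whether the controller knows the whole future disturbance or receives only rare state samples with bounded noise.
3. Theorems 16 and 18 treat boundedness of single-input plants that are not asymptotically stable, under a scalar disturbance. The first gives an arcsine lower bound and conditions under which it is exact. The second concerns a disturbance of amplitude $\delta\in(0,1)$ added to the input. The rate then lies between $\frac2\pi\arcsin\delta$ and $\delta$, and we characterize when it equals $\delta$.

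The general formula is an infinite-dimensional optimization, and we do not decide what happens exactly at the critical level.

The formula is a supremum over *random* costates. Several ingredients come from earlier work. Invariance conditions written through support functions appear in [15], and duality between Hamilton–Jacobi inequalities and measures in [16]. Our controller uses the extremal aiming rule of Krasovskii and Subbotin [17], with the dead-zone law familiar from [1]. Our expanding costates are a homogeneous version of processes increasing in convex order [18]. Time-averaged support functions are used for undisturbed oscillators in [19].

Section II collects preliminaries, Section III states the problem, and Section IV solves it. Sections V and VI evaluate the solution for the two classes of plants above. Section VII gives examples, and Section VIII concludes.

## II. Mathematical Preliminaries

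We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $|\cdot|_1$ for the $\ell^1$ norm of a vector, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $a_+=\max\{a,0\}$. For a scalar signal $u$, $\|u\|_0$ is the Lebesgue measure of its support. The support function of a compact set $W$ is $h_W(p)=\max_{w\in W}p^\top w$.

A function $N:\mathbb R^n\times\mathbb R\to\mathbb R$ is *sublinear* if it is convex and positively homogeneous. We call it *smooth* if it is also continuously differentiable away from the origin. We use the following facts [20, Secs. 1.7, 1.8, 3.4].

- Every sublinear $N$ is the support function of a unique nonempty compact convex set $\Omega_N\subset\mathbb R^n\times\mathbb R$.
- If $N$ is smooth and $q\ne0$, then $\nabla N(q)$ is the unique maximizer of $q^\top\xi$ over $\xi\in\Omega_N$.
- Every sublinear function is a limit of smooth ones, uniformly on the unit sphere. The corresponding sets converge in Hausdorff distance.

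We denote by $X_N$ the projection of $\Omega_N$ onto $\mathbb R^n$, and put $\mathbb H=\mathbb R^n\times[0,\infty)$.

## III. Minimum Sparsity Rate Problem

Consider the plant
$$\dot x=Ax+Bu+d,\qquad \max_i|u_i(t)|\le1,\qquad d(t)\in\delta D, \tag{1}$$
where $x(t)\in\mathbb R^n$, $B=[b_1,\dots,b_m]$, $\delta\ge0$, and $u,d$ are measurable. The state must remain in a *safe set* $X$. The following assumptions hold throughout.

1. $(A,B)$ is stabilizable.
2. $D$ is nonempty, compact and convex, and $D=-D$.
3. Either $X=\mathbb R^n$, or $X$ is compact and convex with $X=-X$ and $0\in\operatorname{int}X$.

Fix weights $\lambda_1,\dots,\lambda_m>0$. Put $\bar\lambda=\sum_i\lambda_i$ and $c(u)=\sum_i\lambda_i|u_i|$.

**Definition 1 (Rates).** The *sparsity rate* and the *$L^1$ rate* of an input are
$$R_\infty(u)=\limsup_{T\to\infty}\frac1T\sum_{i=1}^m\lambda_i\bigl\|u_i|_{[0,T]}\bigr\|_0,\qquad J_\infty(u)=\limsup_{T\to\infty}\frac1T\int_0^Tc(u)\,dt .$$

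This is the sparsity rate of [1], with weights and with an upper limit in place of the limit. The input bound gives $J_\infty\le R_\infty\le\bar\lambda$.

**Definition 2 (Admissible controller).** Fix the initial state. A *causal controller* is a map $d\mapsto u$ such that disturbances which agree almost everywhere on $[0,t]$ produce inputs which do so too. It is *admissible* if, for every disturbance, the state is bounded and stays in $X$.

This class includes nonlinear, time-varying, event-triggered and self-triggered feedback, as well as controllers that measure $d$. For $X=\mathbb R^n$, the bound on the state may depend on $d$.

**Problem 3 (Minimum sparsity rate).** For $x(0)=0$, find
$$r^*(\delta,X)=\inf\ \sup_d R_\infty(u),$$
where the infimum is over admissible controllers and $\inf\emptyset=\infty$.

We write $r_1^*(\delta,X)$ for the same quantity with $J_\infty$ in place of $R_\infty$.

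## IV. Solution to Minimum Sparsity Rate Problem

### A. Random Costates

Let $\mathcal N_X$ be the convex set of sublinear functions $N$ with $X_N\subset X$. For smooth $N$, define
$$LN(p,s)=\frac{d}{dt}N(e^{tA^\top}p,s)\Big|_{t=0}=p^\top A\,\nabla_pN(p,s),\qquad LN(0,0)=0. \tag{2}$$
The function $LN$ is continuous and positively homogeneous, and it depends linearly on $N$.

**Definition 4 (Random costate).** A *random costate* is an integrable random vector $Q=(P,S)$ with values in $\mathbb H$. Its *contraction rate* is
$$\Phi_X(Q)=\sup\{-\mathbb E\,LN(Q):\ N\in\mathcal N_X\text{ smooth}\}\in[0,\infty]. \tag{3}$$
It is *expanding* if $t\mapsto\mathbb E\,N(e^{tA^\top}P,S)$ is nondecreasing on $\mathbb R$ for every sublinear $N$.

Here $P$ plays the role of the costate in the minimum principle, and $S$ that of the cost multiplier. For a compact set $W$ and $(p,s)\in\mathbb H$, put
$$F_W(p,s)=\max_{d\in W}\ \min_{|u_i|\le1}\bigl[p^\top(Bu+d)+s\,c(u)\bigr]=h_W(p)-\sum_{i=1}^m\bigl(|b_i^\top p|-\lambda_is\bigr)_+ , \tag{4}$$
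and write $F=F_{\delta D}$. The solution will be expressed through
$$\Lambda(\delta,X)=\sup\bigl\{\mathbb E F(Q)-\Phi_X(Q):\ \mathbb ES\le1\bigr\}, \tag{5}$$
$$\delta^*(X)=\inf\left\{\frac{\mathbb E|B^\top P|_1+\Phi_X(P,0)}{\mathbb E\,h_D(P)}:\ \mathbb E\,h_D(P)>0\right\}. \tag{6}$$
The choice $Q=0$ shows that $\Lambda\ge0$. By Assumption 3, there is $\kappa\ge0$ with $e^{tA}X\subset(1+\kappa t)X$ for $t\in[0,1]$.

**Lemma 5.** If $\Phi_X(Q)<\infty$, then for all $N\in\mathcal N_X$ and $t\in[0,1]$,
$$\mathbb E\,N(e^{tA^\top}P,S)\ge\mathbb E\,N(P,S)-t(1+\kappa t)\Phi_X(Q). \tag{7}$$
Moreover, $\Phi_{\mathbb R^n}(Q)$ is $0$ if $Q$ is expanding and $\infty$ otherwise.

*Proof.* Put $N_\sigma(p,s)=N(e^{\sigma A^\top}p,s)$. Then $X_{N_\sigma}=e^{\sigma A}X_N$, so $N_\sigma/(1+\kappa t)\in\mathcal N_X$ for $0\le\sigma\le t$. If $N$ is smooth, then
$$\frac d{d\sigma}\mathbb E\,N_\sigma(Q)=\mathbb E\,LN_\sigma(Q)\ge-(1+\kappa t)\Phi_X(Q),$$
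and integration gives (7). For general $N$, take smooth approximations $N^j$. There are $\varepsilon_j\downarrow0$ with $N^j/(1+\varepsilon_j)\in\mathcal N_X$, so (7) follows in the limit.

For $X=\mathbb R^n$ the set $\mathcal N_X$ is a cone, so $\Phi_X(Q)$ is $0$ or $\infty$. If it is $0$, then (7), applied to every $N_\sigma$, shows that $Q$ is expanding. The converse follows by differentiation at $t=0$. ∎

**Remark 6.** Let $P_t$ be a stationary integrable process that follows the adjoint equation on average, meaning $\mathbb E[P_t\mid P_0]=e^{-tA^\top}P_0$ for $t\ge0$. By Jensen's inequality, $(P_0,1)$ is expanding. Deterministic costates of unstable modes decay, but random ones can be sustained by increments of mean zero.

**Lemma 7.** We have $\delta^*(X)>0$. If $\delta<\delta^*(X)$, there is $\eta_0>0$ such that every random costate satisfies
$$\mathbb EF(Q)-\Phi_X(Q)\le\bar\lambda\,\mathbb ES-\eta_0\,\mathbb E\|P\|. \tag{8}$$

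*Proof.* It suffices to consider $Q$ with $\Phi_X(Q)<\infty$. By stabilizability, there are a matrix $G$ and a positive definite $\Gamma$ with $(A+BG)\Gamma+\Gamma(A+BG)^\top=-2I$. Hence
$$p^\top A\Gamma p=-\|p\|^2-(B^\top p)^\top G\Gamma p .$$
For small $\varepsilon>0$, the function $N(p,s)=\varepsilon(p^\top\Gamma p)^{1/2}$ belongs to $\mathcal N_X$. Insert it in (7), divide by $t$ and let $t\downarrow0$. Dominated convergence and the identity above give
$$c_0\,\mathbb E\|P\|\le\mathbb E|B^\top P|_1+\Phi_X(Q), \tag{9}$$
with $c_0>0$ independent of $Q$. Thus $\delta^*(X)>0$.

For smooth $N\in\mathcal N_X$, the function $(p,s)\mapsto N(p,0)$ also lies in $\mathcal N_X$. The same use of (7) gives $-\mathbb E\,LN(P,0)\le\Phi_X(Q)$. Hence $\Phi_X(P,0)\le\Phi_X(Q)$.

Choose $\delta'\in(\delta,\delta^*(X))$. By (6), $\delta'\,\mathbb Eh_D(P)\le\mathbb E|B^\top P|_1+\Phi_X(Q)$. Since $F(p,s)\le\delta h_D(p)-|B^\top p|_1+\bar\lambda s$, we obtain
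$$\mathbb EF(Q)-\Phi_X(Q)\le\bar\lambda\,\mathbb ES-(1-\delta/\delta')\bigl(\mathbb E|B^\top P|_1+\Phi_X(Q)\bigr).$$
Now apply (9). ∎

### B. A Lower Bound for All Causal Controllers

**Proposition 8.** For any $\delta\ge0$ and any initial state, every admissible controller satisfies $\sup_dJ_\infty(u)\ge\Lambda(\delta,X)$.

*Proof.* Take $r>\sup_dJ_\infty(u)$ and put $z(t)=\int_0^t(c(u)-r)\,d\sigma$. For each disturbance, $x$ is bounded and $z$ is bounded above.

We first make these bounds uniform. Call a disturbance restricted to an interval $[0,t_0]$ a *history*. We claim that there are a history and a constant $C$ such that every continuation satisfies $\max\{\|x(t)\|,z(t)\}\le C$ for all $t\ge t_0$.

Suppose not. Then we can construct histories with lengths tending to infinity, each extending the previous one, such that $\max\{\|x\|,z\}$ exceeds $j$ during the $j$-th. By causality, their union is a disturbance for which $\max\{\|x\|,z\}$ is unbounded. This contradiction proves the claim.

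Let $Z$ be the set of all points $(x(t),z(t))$, $t\ge t_0$, reached under continuations of this history. For $q\in\mathbb H$, define
$$N(q)=\sup_{\xi\in Z}q^\top\xi .$$
This function is at most $C(\|p\|+s)$ and is bounded below by a linear function. Enumerating a countable dense subset of $Z\subset X\times\mathbb R$ shows that $N$ is an increasing limit on $\mathbb H$ of members of $\mathcal N_X$. So (7) holds for $N$, by monotone convergence.

Fix $(p,s)\in\mathbb H$ and $(x,z)\in Z$. From a moment at which $(x,z)$ is reached, continue with a constant disturbance $d$ satisfying $p^\top d=\delta h_D(p)$. After time $t\le1$ we arrive at a point $(x',z')\in Z$. Whatever input is applied, variation of constants and (4) give
$$\begin{aligned}p^\top x'+sz'&\ge p^\top e^{tA}x+sz+\int_0^t\bigl[p^\top(Bu+d)+s\,c(u)-rs\bigr]d\sigma-C_1t^2\|p\|\\&\ge(e^{tA^\top}p)^\top x+sz+t\bigl(F(p,s)-rs\bigr)-C_1t^2\|p\|,\end{aligned}$$
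where $C_1$ depends only on $A$, $B$ and $\delta D$. Taking the supremum over $(x,z)\in Z$ yields
$$N(p,s)\ge N(e^{tA^\top}p,s)+t\bigl(F(p,s)-rs\bigr)-C_1t^2\|p\| .$$

Substitute a random costate with $\Phi_X(Q)<\infty$, take expectations and use (7). Dividing by $t$ and letting $t\downarrow0$ gives $\mathbb EF(Q)-\Phi_X(Q)\le r\,\mathbb ES$. Since $r>0$, we conclude that $\Lambda\le r$. ∎

### C. Control Algorithm

Let $W=-W$ be nonempty, compact and convex, and let $r>0$. We call $(W,r)$ *strictly feasible* if
$$\mathbb E\bigl[F_W(Q)-rS\bigr]<\Phi_X(Q)$$
for every random costate that is not almost surely zero.

**Lemma 9.** The pair $(W,r)$ is strictly feasible if and only if there are $\beta>0$ and a smooth $N\in\mathcal N_X$, even in $p$, such that
$$LN(q)+F_W(q)-rs\le-\beta\|q\|\qquad\text{for all }q=(p,s)\in\mathbb H. \tag{10}$$

*Proof.* Taking expectations in (10) gives strict feasibility.

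Conversely, assume strict feasibility. Let $\Sigma=\{q\in\mathbb H:\|q\|=1\}$. As $N$ ranges over the smooth members of $\mathcal N_X$, the functions $LN+F_W-rs$ form a convex subset of $C(\Sigma)$.

Suppose this subset misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems then give a probability measure on $\Sigma$ against which every member of the subset has nonnegative integral. A random costate with this law satisfies $\mathbb E[F_W(Q)-rS]\ge\Phi_X(Q)$, a contradiction.

So some $N$ makes the function strictly negative on $\Sigma$. Compactness and homogeneity give (10). Since $F_W$ is even in $p$ and $X=-X$, we may replace $N$ by $\frac12(N(p,s)+N(-p,s))$. ∎

Fix such an $N$. If $X$ is compact, replace $N$ by $(1-\varepsilon)N$ and $\beta$ by $\beta/2$. For small $\varepsilon$, this preserves (10) and puts $X_N$ in the interior of $X$.

Let $z_{\min}$ and $z_{\max}$ be the extreme values of the last coordinate on $\Omega_N$, and put
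$$\Omega=\Omega_N+\{0\}\times(-\infty,0].$$
This set is closed and convex. Since $\Omega_N$ is convex and symmetric in $x$, it contains $(0,z_{\min})$. The controller below stores one number $z_k$, which records how far it has overspent its budget of on-time.

**Algorithm 1 (Sampled hands-off feedback).** Choose a period $\tau>0$ and set $z_0=z_{\min}$. For $k=0,1,2,\dots$:

1. Measure $x(k\tau)$ and form $\xi_k=(x(k\tau),z_k)$.
2. Compute $q_k=(p_k,s_k)=\xi_k-\operatorname{proj}_\Omega\xi_k$, using the Euclidean projection.
3. On $[k\tau,(k+1)\tau)$, apply
$$u_i=\begin{cases}-\operatorname{sgn}(b_i^\top p_k),&|b_i^\top p_k|>\lambda_is_k,\\0,&\text{otherwise.}\end{cases}$$
4. Set $z_{k+1}=\max\{z_{\min},\,z_k+\tau(c(u)-r)\}$.

**Proposition 10.** Let $(W,r)$ be strictly feasible. There are $\varrho,\eta,\tau_0,C>0$ with the following property. If $\tau\le\tau_0$, $\|x(0)\|\le\varrho$ and $d(t)\in W+\eta\mathbb B$, then Algorithm 1 keeps the state in $X_N+2\varrho\mathbb B\subset X$, and
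$$\sum_{i=1}^m\lambda_i\bigl\|u_i|_{[t_1,t_2]}\bigr\|_0\le r(t_2-t_1)+C\qquad\text{for all }0\le t_1\le t_2. \tag{11}$$

*Proof.* Put $\eta=\beta/4$. Choose $\varrho>0$ with $8\varrho\|A\|\le\beta$ and $X_N+2\varrho\mathbb B\subset X$. Let $M>0$ bound the norm of $(Ax+Bu+d,\,c(u)-r)$ for $x\in X_N+3\varrho\mathbb B$ and all allowed $u,d$. Choose $\tau_0$ so that $(M+M^2/\beta)\tau_0\le\varrho$.

We show by induction that $\|q_k\|\le\varrho$. This holds for $k=0$. Assume it for $k$, and write $q=q_k=(p,s)$. On the $k$-th interval, let
$$\xi(t)=\bigl(x(t),\ z_k+(t-k\tau)(c(u)-r)\bigr).$$
Since $M\tau\le\varrho$, the state stays in $X_N+2\varrho\mathbb B$ on this interval, and $\|\dot\xi\|\le M$.

If $\|q\|<M^2\tau/\beta$, the distance from $\xi$ to $\Omega$ at the end of the interval is at most $\|q\|+M\tau\le\varrho$.

Suppose instead that $\|q\|\ge M^2\tau/\beta$. The point $\operatorname{proj}_\Omega\xi_k$ maximizes $q^\top\xi$ over $\Omega$. Hence $s\ge0$, and the $x$-component of this point is $\bar x=\nabla_pN(q)$. Thus $p^\top A\bar x=LN(q)$ and $\|x(t)-\bar x\|\le2\varrho$. The input in Step 3 attains the minimum in (4). Therefore, by (10),
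$$q^\top\dot\xi\le LN(q)+F_W(q)-rs+(\eta+2\varrho\|A\|)\|q\|\le-\tfrac\beta2\|q\| .$$
The squared distance to $\Omega$ at the end of the interval is at most
$$\|q\|^2-\beta\tau\|q\|+M^2\tau^2\le\|q\|^2\le\varrho^2 .$$

For $z\le z_{\min}$, the distance from $(x,z)$ to $\Omega$ equals the distance from $x$ to $X_N$. So the maximum in Step 4 does not change the distance, and the induction is complete.

It follows that $z_{\min}\le z_k\le z_{\max}+\varrho$. Also $\tau c(u)\le r\tau+z_{k+1}-z_k$ on the $k$-th interval. Each $u_i$ is constant there with a value in $\{-1,0,1\}$, so $\tau c(u)$ is the weighted on-time of that interval. Summation gives (11) with $C=z_{\max}-z_{\min}+\varrho+2\bar\lambda\tau_0$. ∎

### D. The Minimum Sparsity Rate

**Theorem 11.** Under Assumptions 1–3, the following hold.

1. If $\delta>\delta^*(X)$, no controller is admissible, from any initial state.
2. If $\delta<\delta^*(X)$, then
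$$r^*(\delta,X)=r_1^*(\delta,X)=\sup_{\mathbb ES\le1}\left\{\mathbb E\Bigl[\delta h_D(P)-\sum_{i=1}^m\bigl(|b_i^\top P|-\lambda_iS\bigr)_+\Bigr]-\Phi_X(P,S)\right\}\le\bar\lambda. \tag{12}$$
For $X=\mathbb R^n$, the supremum is over expanding costates and the last term vanishes.
3. If $\delta<\delta^*(X)$ and $r>r^*(\delta,X)$, then $(\delta D,r)$ is strictly feasible. For all sufficiently small $\tau$ and $\|x(0)\|$, Algorithm 1 is admissible and satisfies (11).

*Proof.* If $\delta>\delta^*(X)$, some $Q=(P,0)$ has $\mathbb EF(Q)-\Phi_X(Q)>0$. Scaling $Q$ gives $\Lambda=\infty$. Since $J_\infty\le\bar\lambda$, Proposition 8 proves statement 1.

Let $\delta<\delta^*(X)$. By (8), $\Lambda\le\bar\lambda$. Take $r>\Lambda$ and a random costate that is not almost surely zero. If $\mathbb ES>0$, homogeneity gives
$$\mathbb EF(Q)-\Phi_X(Q)\le\Lambda\,\mathbb ES<r\,\mathbb ES.$$
If $\mathbb ES=0$, then (8) gives $\mathbb EF(Q)-\Phi_X(Q)<0$. So $(\delta D,r)$ is strictly feasible, and Proposition 10 gives $r^*\le r$.

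Together with Proposition 8, this yields $\Lambda\le r_1^*\le r^*\le\Lambda$. Statements 2 and 3 follow. ∎

**Remark 12.** Inequality (10) is affine in $(N,r)$, and $\mathcal N_X$ is convex. For $\delta<\delta^*(X)$, the nonconvex search over all causal controllers has thus been replaced, without loss, by a convex search for one function.

## V. Plants Without Exponentially Unstable Modes

In this section and the next, $X=\mathbb R^n$, and we omit $X$ from the notation. Let
$$\mathcal V=\{p:\ e^{-tA^\top}p\text{ is bounded for }t\ge0\}.$$
This is the real subspace generated by the generalized eigenvectors of $A^\top$ for eigenvalues with positive real part, together with the ordinary eigenvectors for eigenvalues on the imaginary axis.

**Lemma 13.** If $(P,S)$ is expanding, then $P\in\mathcal V$ almost surely. If, in addition, $A$ has no eigenvalue with positive real part, then for every sublinear $N$,
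$$\mathbb E\,N(e^{tA^\top}P,S)=\mathbb E\,N(P,S)\qquad\text{for all }t\in\mathbb R. \tag{13}$$

*Proof.* For $t\ge0$ we have $\mathbb E\|e^{-tA^\top}P\|\le\mathbb E\|P\|$. By Fatou's lemma, $\liminf_{t\to\infty}\|e^{-tA^\top}P\|<\infty$ almost surely. By the Jordan form, $\|e^{-tA^\top}p\|\to\infty$ for $p\notin\mathcal V$. This proves the first claim.

Under the additional assumption, the flow on $\mathcal V$ is quasi-periodic. So $e^{t_jA^\top}\to I$ on $\mathcal V$ along some sequence $t_j\to\infty$. The left side of (13) is therefore a nondecreasing function $f(t)$ with $f(t+t_j)\to f(t)$ for every $t$. Such a function is constant. ∎

### A. A Finite-Dimensional Formula

Write $\langle f\rangle=\lim_{T\to\infty}\frac1T\int_0^Tf(t)\,dt$. For $p\in\mathcal V$, put $p(t)=e^{-tA^\top}p$.

**Theorem 14.** Suppose that $A$ has no eigenvalue with positive real part. Then
$$\delta^*=\inf\left\{\frac{\langle|B^\top p(t)|_1\rangle}{\langle h_D(p(t))\rangle}:\ p\in\mathcal V,\ \langle h_D(p(t))\rangle>0\right\},$$
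and, for every $\delta\ge0$,
$$\Lambda(\delta)=\sup_{p\in\mathcal V}\Bigl\langle\delta h_D(p(t))-\sum_{i=1}^m\bigl(|b_i^\top p(t)|-\lambda_i\bigr)_+\Bigr\rangle. \tag{14}$$
In particular, (14) equals $r^*(\delta)$ for $\delta<\delta^*$.

*Proof.* The closure of $\{e^{tA^\top}|_{\mathcal V}:t\in\mathbb R\}$ is a compact group. Time averages of continuous functions along the flow equal Haar averages over this group.

Denote the right side of (14) by $\Lambda_0\ge0$. Given $p\in\mathcal V$, let $P$ be its image under a Haar-distributed element of the group. The law of $P$ is invariant under the flow, so $(P,1)$ is expanding. Hence $\Lambda\ge\Lambda_0$.

For the reverse inequality, assume $\Lambda_0<\infty$. The function $\bar F(p,s)=\langle F(p(t),s)\rangle$ is continuous and positively homogeneous on $\mathcal V\times[0,\infty)$. Hence $\bar F(p,s)\le\Lambda_0s$, first for $s>0$ and then, by continuity, for $s=0$.

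The function $F$ is a difference of two sublinear functions, so (13) applies to it. Averaging over $t$ gives, for every expanding $Q$,
$$\mathbb EF(Q)=\mathbb E\bar F(Q)\le\Lambda_0\,\mathbb ES .$$
Thus $\Lambda\le\Lambda_0$. The same two steps, with $S=0$ and the sublinear functions $h_D(p)$ and $|B^\top p|_1$, give the formula for $\delta^*$. ∎

Only ordinary eigenvectors enter (14). The sizes of the Jordan blocks play no further role.

### B. Preview, Sampling and Measurement Noise

**Theorem 15.** Suppose that $A$ has no eigenvalue with positive real part and that $\delta<\delta^*$.

1. Let $r<r^*(\delta)$. There is a single disturbance such that every input allowed in (1) that keeps the state bounded, causal or not, has $R_\infty(u)>r$.
2. Let $r>r^*(\delta)$. Fix any measurement period $\tau_s>0$ and noise bound $\bar\nu\ge0$. There are a constant $C$ and a causal controller using only
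$$y(k\tau_s)=x(k\tau_s)+\nu(k\tau_s),\qquad\|\nu(k\tau_s)\|\le\bar\nu,$$
such that, for every initial state, disturbance and noise, (11) holds and $\limsup_{t\to\infty}\|x(t)\|\le C$. Its input takes values in $\{-1,0,1\}^m$ and is constant on intervals of a fixed positive length.

*Proof.* 1) By (14), choose $p\in\mathcal V$ with $\langle F(p(t),1)\rangle>r$. Choose a measurable $d(t)\in\delta D$ maximizing $p(t)^\top d$. By (4),
$$\frac d{dt}\bigl(p(t)^\top x(t)\bigr)+c(u(t))\ge F(p(t),1).$$
If $x$ is bounded, so is $p(t)^\top x(t)$. Averaging gives $R_\infty(u)\ge J_\infty(u)>r$.

2) The asymptotically stable part of the plant has a uniform ultimate bound under all allowed inputs, and it does not enter the formulas of Theorem 14. We may therefore assume that all eigenvalues of $A$ lie on the imaginary axis.

Then $\inf_{t\in\mathbb R}\|e^{tA^\top}p\|>0$ for each $p\ne0$. For $\varepsilon>0$, the convex sets
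$$\mathcal R^\pm_T(\varepsilon)=\Bigl\{\int_0^Te^{\pm tA}w(t)\,dt:\ \|w(t)\|\le\varepsilon\Bigr\}$$
have support functions $\varepsilon\int_0^T\|e^{\pm tA^\top}p\|\,dt$. These increase to infinity with $T$, uniformly on the unit sphere by compactness. So both sets contain any given ball when $T$ is large.

*Reconstruction.* By Theorem 11 and the margin in (10), there is $\eta>0$ such that $(W_1,r)$ is strictly feasible for $W_1=\delta D+\eta\mathbb B$. Choose a multiple $T$ of $\tau_s$ such that both sets $\mathcal R_T^\pm(\eta/2)$ contain $\bar\nu\mathbb B$.

The vector $\nu((k+1)T)-e^{TA}\nu(kT)$ can then be written as $\int_0^Te^{(T-t)A}w\,dt$ with $\|w(t)\|\le\eta$. Hence there is a signal $\tilde d$ with values in $W_1$ such that
$$y((k+1)T)=e^{TA}y(kT)+\int_{kT}^{(k+1)T}e^{((k+1)T-t)A}(Bu+\tilde d)\,dt .$$
At time $(k+1)T$, the controller selects any such signal on $[kT,(k+1)T)$.

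Let $\dot{\tilde x}=A\tilde x+Bu+\tilde d$ with $\tilde x(0)=y(0)$. Then $\tilde x(kT)=y(kT)$ for all $k$. On each block, $x-\tilde x$ starts with norm at most $\bar\nu$ and is driven by the bounded signal $d-\tilde d$. It is therefore uniformly bounded.

*Prediction.* Set $u=0$ on $[0,T)$. For $t\ge T$, define
$$\hat x(t)=e^{TA}\tilde x(t-T)+\int_{t-T}^te^{(t-\sigma)A}Bu(\sigma)\,d\sigma .$$
The controller knows $\hat x(t)$ at time $t$. The difference $\tilde x(t)-\hat x(t)=\int_{t-T}^te^{(t-\sigma)A}\tilde d\,d\sigma$ is uniformly bounded, and
$$\dot{\hat x}=A\hat x+Bu+e^{TA}\tilde d(t-T).$$
Put $W_2=e^{TA}W_1$. By (13), $\mathbb Eh_{W_2}(P)=\mathbb Eh_{W_1}(P)$ for every expanding costate. So $(W_2,r)$ is strictly feasible. Let $\eta_2$ be the tolerance that Proposition 10 provides for this pair.

*Initial state.* Since the sets $\mathcal R^-_{T'}(\eta_2)$ exhaust $\mathbb R^n$ as $T'\to\infty$, the controller can choose a signal $w$ with $\|w(t)\|\le\eta_2$ such that the solution of
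$$\dot\chi=A\chi+w,\qquad\chi(T)=\hat x(T),$$
vanishes after a finite time. The known signal $\hat x-\chi$ is zero at time $T$. It obeys the plant equation with a disturbance in $W_2+\eta_2\mathbb B$.

Apply Algorithm 1 to $\hat x-\chi$ from time $T$. Proposition 10 gives (11) and a uniform bound on this signal. Once $\chi$ has vanished, $x$ is bounded by a constant independent of the initial state, disturbance and noise. ∎

## VI. Single-Input Plants

Let $m=1$, $B=b$, $\lambda_1=1$ and $D=\{wg:|w|\le1\}$ for some $g\in\mathbb R^n$. Assume that $A$ has an eigenvalue with nonnegative real part.

By stabilizability, each eigenvector $v$ of $A^\top$ for such an eigenvalue has $b^\top v\ne0$. The eigenspace is therefore one-dimensional, and we normalize $b^\top v=1$. Define the *modal gain*
$$\gamma=\max_v|g^\top v|,$$
where the maximum is over these normalized eigenvectors.

### A. The Arcsine Law

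**Theorem 16.** For the plants of this section, the following hold.

1. If $\gamma\delta>1$, no controller is admissible. If $\gamma\delta<1$, then
$$r^*(\delta)\ge\frac2\pi\arcsin(\gamma\delta). \tag{15}$$
2. Suppose that $A$ has no eigenvalue with positive real part. Suppose that the distinct positive frequencies $\omega_1,\dots,\omega_k$ of its imaginary eigenvalues are linearly independent over $\mathbb Q$. If $0$ is an eigenvalue, suppose that its normalized eigenvector $v_0$ satisfies $g^\top v_0=0$. Then $\delta^*=1/\gamma$, with $1/0=\infty$, and equality holds in (15).

*Proof.* 1) Let $v$ attain $\gamma$, with eigenvalue $a+\mathrm i\omega$. Let $\theta$ be uniform on $[0,2\pi]$, and put $P=\rho\operatorname{Re}(e^{\mathrm i\theta}v)$ with $\rho\ge0$. Then $e^{tA^\top}P$ has the law of $e^{at}P$.

For sublinear $N$, the function $\sigma\mapsto\mathbb E\,N(\sigma P,1)$ is convex and even, hence nondecreasing for $\sigma\ge0$. Since $a\ge0$, the costate $(P,1)$ is expanding. Therefore
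$$\Lambda(\delta)\ge\psi(\rho):=\frac2\pi\gamma\delta\rho-\mathbb E(\rho|\cos\theta|-1)_+ .$$

The function $\psi$ is concave. For $\rho=1/\cos\varphi$ with $0\le\varphi<\pi/2$, integration gives
$$\psi(\rho)=\frac2\pi\bigl[\varphi+\rho(\gamma\delta-\sin\varphi)\bigr],\qquad\psi'(\rho)=\frac2\pi(\gamma\delta-\sin\varphi).$$
So $\sup\psi=\frac2\pi\arcsin(\gamma\delta)$ if $\gamma\delta<1$, and $\sup\psi=\infty$ if $\gamma\delta>1$. Now apply Proposition 8.

2) Every $p\in\mathcal V$ has the form $\alpha v_0+\operatorname{Re}\sum_ja_jv_j$, where $v_j$ belongs to $\mathrm i\omega_j$. The first term is absent if $0$ is not an eigenvalue. Let $\theta_1,\dots,\theta_k$ be independent uniform phases, and put
$$Y=\sum_ja_je^{\mathrm i\theta_j},\qquad Y'=\sum_j(g^\top v_j)\,a_je^{\mathrm i\theta_j}.$$
By the Kronecker–Weyl theorem, the time average in (14) equals
$$\delta\,\mathbb E|\operatorname{Re}Y'|-\mathbb E(|\alpha+\operatorname{Re}Y|-1)_+ . \tag{16}$$

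Put $\rho=\mathbb E|Y|$. The function $(\zeta_j)\mapsto\mathbb E|\sum_j\zeta_ja_je^{\mathrm i\theta_j}|$ is convex and depends only on the moduli $|\zeta_j|$. Its maximum over $|\zeta_j|\le\gamma$ is therefore $\gamma\rho$. The law of $Y'$ is rotation invariant, so
$$\mathbb E|\operatorname{Re}Y'|=\tfrac2\pi\mathbb E|Y'|\le\tfrac2\pi\gamma\rho .$$

The last expectation in (16) is convex and even in $\alpha$, so it is least at $\alpha=0$. Also, $\operatorname{Re}Y$ has the law of $|Y|\cos\theta$, with $\theta$ uniform and independent of $|Y|$. By Jensen's inequality, that expectation is at least $\mathbb E(\rho|\cos\theta|-1)_+$.

Thus (16) is at most $\psi(\rho)$, and $\Lambda(\delta)=\sup\psi$. The proof of Theorem 11 shows that $\Lambda$ is finite below $\delta^*$ and infinite above it. Hence $\delta^*=1/\gamma$, and (12) gives equality in (15). ∎

### B. Disturbances Added to the Input

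When $g=b$, canceling the disturbance costs the $L^1$ rate $\delta$ in the worst case. We now determine when feedback can do better. Call a nonempty compact convex set $K\subset\mathbb R^n$ *adjoint invariant* if $e^{-tA^\top}K\subset K$ for all $t\ge0$.

**Lemma 17.** If $\delta<\delta^*$ and $K$ is adjoint invariant, then
$$r^*(\delta)\ge\inf\{F(p,1):\ p\text{ is an extreme point of }K\}.$$

*Proof.* Let $r>r^*(\delta)$, and take $N$ satisfying (10) for $(\delta D,r)$. The convex function $N(\cdot,1)$ attains its maximum over $K$ at an extreme point $p$. Then $N(e^{-tA^\top}p,1)\le N(p,1)$ for $t\ge0$, so $LN(p,1)\ge0$. By (10), $F(p,1)<r$. ∎

**Theorem 18.** For the plants of this section, let $g=b$. Then $\delta^*=1$, and the following hold for $0<\delta<1$.

1. $\frac2\pi\arcsin\delta\le r^*(\delta)\le\delta$.
2. $r^*(\delta)=\delta$ if and only if there is an adjoint invariant set all of whose extreme points satisfy $|b^\top p|=1$.
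3. If $A$ has an eigenvalue $a+\mathrm i\omega$ with $a\ge|\omega|$, then $r^*(\delta)=\delta$.
4. If the only eigenvalues with nonnegative real part are one simple pair $a\pm\mathrm i\omega$, with $\omega>0$, then $r^*(\delta)=\delta$ if and only if $a\ge\omega$.

*Proof.* 1) For $0<\delta<1$,
$$F(p,s)=\delta|b^\top p|-(|b^\top p|-s)_+\le\delta s, \tag{17}$$
with equality exactly when $|b^\top p|=s$. Hence $\Lambda(\delta)\le\delta$ and $\delta^*\ge1$. Since $\gamma=1$, Theorems 11 and 16 give $\delta^*=1$ and both bounds.

2) Sufficiency follows from Lemma 17. For necessity, let $r^*(\delta)=\delta$. The pair $(\delta D,\delta)$ is not strictly feasible, because (10) would give $\Lambda\le(\delta-\beta)_+$. So some nonzero expanding costate has $\mathbb E[F(Q)-\delta S]\ge0$. By (17), $|b^\top P|=S$ almost surely.

Let $\mathcal C$ be the closed convex cone generated by the support of the law of $Q$. The distance to $\mathcal C$ is sublinear. Thus, for $t\ge0$,
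$$\mathbb E\operatorname{dist}\bigl((e^{-tA^\top}P,S),\mathcal C\bigr)\le\mathbb E\operatorname{dist}(Q,\mathcal C)=0 .$$
It follows that $\mathcal C$ is invariant under $(p,s)\mapsto(e^{-tA^\top}p,s)$. With Lemma 13, every $(p,s)\in\mathcal C$ therefore satisfies $p\in\mathcal V$ and $|b^\top e^{-tA^\top}p|\le s$ for all $t\ge0$.

The quantity $\max_{0\le t\le1}|b^\top e^{-tA^\top}p|$ is a norm on $\mathcal V$. Otherwise its kernel would be a nonzero $A^\top$-invariant subspace of $\mathcal V$ annihilated by $b^\top$, contrary to stabilizability. Hence $\|p\|\le C_2s$ on $\mathcal C$ for some constant $C_2$.

Let $K_0$ be the closure of the set of points $p/s$, where $(p,s)$ lies in the support and $s>0$. It is nonempty and compact, and $|b^\top p|=1$ on it. Its convex hull is $K=\{p:(p,1)\in\mathcal C\}$. This set is adjoint invariant, and its extreme points lie in $K_0$.

3) Let $v$ be the normalized eigenvector, and put
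$$K=\{\operatorname{Re}(\zeta v):\ |\operatorname{Re}\zeta|\le1,\ |\operatorname{Im}\zeta|\le1\}.$$
Each extreme point comes from a corner $\zeta=\pm1\pm\mathrm i$, so it has $|b^\top p|=1$. The adjoint flow multiplies $\zeta$ by $e^{-(a+\mathrm i\omega)t}$. This maps the square into itself, because
$$e^{-at}(|\cos\omega t|+|\sin\omega t|)\le e^{-at}(1+|\omega|t)\le1 .$$
Now apply statement 2.

4) It remains to prove necessity. Let $K$ be as in statement 2. Replacing it by the convex hull of $K\cup(-K)$, we may assume that it is symmetric. Being compact and adjoint invariant, it lies in the plane $\mathcal V$.

The functions $y_1=b^\top p$ and $y_2=-b^\top A^\top p$ are coordinates on $\mathcal V$. In them, the adjoint flow is
$$\dot y_1=y_2,\qquad\dot y_2=-2ay_2-(a^2+\omega^2)y_1 .$$
Since $|y_1|\le1$ on $K$ and $K$ is invariant, every extreme point has the form $\pm(1,-w)$ with $w\ge0$. Let $\bar w=\max\{w:(1,-w)\in K\}$.

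The affine function $y_2+\frac{\bar w}2(y_1+1)$ is nonnegative at every extreme point, and hence on $K$. It vanishes at $(1,-\bar w)$. Its derivative along the flow at that point must be nonnegative:
$$2a\bar w-(a^2+\omega^2)-\tfrac12\bar w^2\ge0 .$$
The left side is at most $a^2-\omega^2$. Therefore $a\ge\omega$. ∎

## VII. Examples

All examples have one input with weight $\lambda_1=1$. Except in the first, $X=\mathbb R^n$.

*The scalar plant of [1].* Let $\dot x=-x-u+d$, with $|d|\le\delta$ and $X=[-\ell,\ell]$. By (3), $\Phi_X(Q)\le\ell\,\mathbb E|P|$. Inequality (7) with $N=\ell|p|$ gives the reverse inequality. Theorem 11 then yields
$$\delta^*(X)=1+\ell,\qquad r^*(\delta,X)=(\delta-\ell)_+\quad\text{for }\delta<1+\ell .$$
For $\delta=1$, the analysis in [1] certifies the rate $0.6$ together with the bound $\ell=1-2^{-5/3}\approx0.685$ at the sampling instants after the initial one. The minimum rate for staying within this bound at all times is $2^{-5/3}\approx0.315$.

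*Orbit keeping.* Consider the normalized Hill–Clohessy–Wiltshire equations with a tangential thruster and a radial disturbance:
$$\ddot x_1=3x_1+2\dot x_2+w,\qquad\ddot x_2=-2\dot x_1+u,\qquad|w|\le\delta .$$
The plant has eigenvalues $\pm\mathrm i$ and a Jordan block of size two at $0$. For the state $(x_1,x_2,\dot x_1,\dot x_2)$, the eigenvectors of $A^\top$ for $0$ and $\mathrm i$ are multiples of $(2,0,0,1)$ and $(-3\mathrm i,0,1,-2\mathrm i)$. Theorem 16 applies with $\gamma=1/2$ and gives
$$r^*(\delta)=\tfrac2\pi\arcsin(\delta/2)\qquad\text{for }\delta<2 .$$
By Theorem 15, any larger rate suffices from every initial state, however rarely the state is sampled.

*Resonance.* Consider two undamped oscillators with distinct frequencies, both driven by $u+w$, where $|w|\le\delta$ and $0<\delta<1$. If the frequency ratio is irrational, then $r^*=\frac2\pi\arcsin\delta$.

For the frequencies $1$ and $3$, insert $b^\top p(t)=\rho\cos t-\varepsilon\cos3t$ in (14), with $\rho=1/\cos\varphi$ and $\sin\varphi=\delta$. At $\varepsilon=0$ the average equals $\frac2\pi\arcsin\delta$. Its derivative in $\varepsilon$ there is
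$$\frac2{3\pi}(\delta+\sin3\varphi)=\frac8{3\pi}\delta(1-\delta^2)>0 .$$
The minimum rate is therefore strictly larger at this resonance, and it is discontinuous in the frequencies.

*Eigenvectors do not suffice for unstable plants.* Let
$$\dot x_1=ax_1+x_2+w,\qquad\dot x_2=ax_2+u,\qquad|w|\le\delta,$$
with $a\ge0$. Here $\gamma=0$. For $a=0$, Theorem 16 gives $r^*(\delta)=0$ for every $\delta$. For $a>0$, the rectangle $|p_1|\le a$, $|p_2|\le1$ is adjoint invariant. Lemma 17 gives $r^*(\delta)\ge a\delta$ for $\delta<\delta^*$, and hence $\delta^*\le1/a$. The modal bound (15) detects neither restriction.

## VIII. Conclusion

For stabilizable linear plants under Assumptions 1–3, we have found the minimum sparsity rate of causal feedback at every disturbance level below the critical one. It coincides with the minimum $L^1$ rate and is approached by sampled bang-off-bang control. For boundedness of plants without exponentially unstable modes, it has a finite-dimensional expression and is unaffected by preview, slow sampling or bounded measurement noise.

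Three questions remain open: the behavior exactly at the critical level, efficient evaluation of (12) for general exponentially unstable plants, and the corresponding limit for nonlinear plants.
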